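# Superlinear convergence of an under-relaxed semismooth Newton-CG method for degenerate matrix least squares problems under quadratic growth

Claude

*Autonomous unpublished manuscript*

**Abstract** Jiang, Sun and Toh apply a semismooth Newton-CG method to the dual inner subproblems of a partial proximal point algorithm for nuclear norm regularized and semidefinite matrix least squares problems. Under constraint nondegeneracy they obtain convergence of order $1+\tau$, where $\tau\in(0,1]$. We keep their Newton system, take steps slightly shorter than one, and add an angle safeguard. If the dual objective grows quadratically away from its solution set near an accumulation point $\bar y$ of the iterates, then $y^t\to\bar y$ and $\|y^{t+1}-\bar y\|=O(t^3\|y^t-\bar y\|^{1+\tau})$, with $t=O(\log\log\|y^t-\bar y\|^{-1})$. In this case all but finitely many iterations cost one CG solve and one spectral decomposition. The limit may be degenerate and nonisolated, and it may violate strict complementarity. Under the Slater condition, the growth assumption holds for almost every cost matrix when the other data of the subproblem are fixed.

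## 1 Introduction

We write $\mathscr S^n$ for the real symmetric matrices of order $n$ and $\Pi$ for the metric projector onto the positive semidefinite cone. The symbols $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ denote the Euclidean (Frobenius), spectral and nuclear norms.

This paper concerns the matrix least squares problems

$$\min_{X\in\Re^{p\times q}}\Big\{\tfrac12\|\mathscr A(X)-b\|^2+\rho\|X\|_*+\langle C,X\rangle:\ \mathscr B(X)=d\Big\},\tag{1}$$

$$\min_{X\in\mathscr S^n}\Big\{\tfrac12\|\mathscr A(X)-b\|^2+\langle C,X\rangle:\ \mathscr B(X)=d,\ X\succeq0\Big\},\tag{2}$$

where $\rho>0$ and the linear maps $\mathscr A,\mathscr B$ take values in $\Re^m,\Re^s$. Jiang, Sun and Toh [15] solve them by a partial proximal point algorithm. For both problems, the dual inner subproblem can be written as (see section 4)

$$\min_{y\in\Re^N}\Big\{\varphi(y):=\tfrac12\langle y,Ty\rangle-\langle\widehat b,y\rangle+\tfrac12\|\Pi(S(y))\|^2\Big\},\qquad S(y):=S_0+\mathscr Gy,\tag{3}$$

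with $T\succeq0$, $S_0\in\mathscr S^n$ and $\mathscr G:\Re^N\to\mathscr S^n$ linear. Following Zhao, Sun and Toh [24], they minimize $\varphi$ by a semismooth Newton-CG (SSNCG) method. Their convergence theorem [15, Theorem 2] assumes the Slater condition and primal constraint nondegeneracy. It states that the iterates converge and that

$$\|y^{t+1}-\bar y\|=O(\|y^t-\bar y\|^{1+\tau}),\tag{4}$$

where $\tau\in(0,1]$ controls the accuracy of the CG solves.

By [15, Proposition 3], nondegeneracy is equivalent to positive definiteness of the generalized Hessians at $\bar y$, so it forces the dual solution to be unique. It can fail for an open set of matrices $C$. We replace it by *quadratic growth at $\bar y$*: for some $\kappa>0$,

$$\Delta(y):=\varphi(y)-\min\varphi\ \ge\ \kappa\,\mathrm{dist}(y,\operatorname{argmin}\varphi)^2\quad\text{for all $y$ near }\bar y.\tag{5}$$

Under (5) alone, the method of [15] need not converge Q-superlinearly (section 5.1). Our main result, Theorem 2, shows that this can be repaired without changing the Newton system. We use a line search whose trial step is slightly less than one. We also use a safeguard, which under (5) truncates CG in only finitely many iterations and can be deleted if the solution is unique. Then (5) implies

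$$\|y^{t+1}-\bar y\|=O(t^3\|y^t-\bar y\|^{1+\tau}),\qquad t=O(\log\log\|y^t-\bar y\|^{-1}).\tag{6}$$

For $\tau=1$, the convergence is R-quadratic and has every Q-order below two. The doubly logarithmic factor is the only loss relative to (4).

Several other ways of weakening nonsingularity are known. For convex functions with a Lipschitz Hessian, an error bound suffices [18]. The same holds for proximal Newton methods, which retain the nonsmooth term in their subproblems; see [17] and its references. Hu, Tian, Pan and Wen [14] treat semismooth equations under an error bound, but also need smoothness near the limit or on a manifold onto which the iterates are projected.

For semidefinite programs, Feng, Ding and Li [12] obtain local quadratic convergence by correcting the small eigenvalues at each iterate, under conditions that make one generalized Jacobian nonsingular. Related methods based on corrections or strata appear in [9, 2]. For polyhedral projection, Ding, Feng and Li [10] dispense with regularity by moving each iterate to an equivalent extreme point. Charisopoulos and Davis [6] obtain superlinear convergence for sharp semismooth problems by a bundle step, which may need as many evaluations as there are variables. By comparison, (6) holds for each single step of a globalized method for the nonpolyhedral problem (3). It needs no correction, no bundle, no nonsingular generalized Hessian, and no second derivative at $\bar y$.

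The idea is as follows. To first order, a full Newton step sends the small positive eigenvalues of $S(y)$ to zero, so that higher order terms decide their new signs. A step of length $\alpha<1$ multiplies them by $1-\alpha$ instead. After rescaling by the product of these factors, they are almost conserved. Since there are only $n$ eigenvalues, the rescaled error stays bounded, and this forces the linear model to become accurate. The polyhedral ancestor of this argument is Han's proof of finite termination for linear inequalities [13] (see also [5]), in which the active set eventually only grows. The shortened trial step is borrowed from interior point methods, and the two-sided acceptance test from Goldstein's rule [20].

Section 2 collects the tools we need. Section 3 presents the method and its convergence analysis, and section 4 applies the results to (1) and (2). Section 5 gives two examples, and section 6 concludes.

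## 2 Preliminaries

For $S=P\,\mathrm{Diag}(\lambda)P^T$ with $P$ orthogonal, define

$$\Pi^0(S)H:=P\big(\Omega\circ(P^THP)\big)P^T,\qquad
\Omega_{ij}:=\begin{cases}\dfrac{(\lambda_i)_+-(\lambda_j)_+}{\lambda_i-\lambda_j}&\text{if }\lambda_i\ne\lambda_j,\\ 1&\text{if }\lambda_i=\lambda_j>0,\\ 0&\text{if }\lambda_i=\lambda_j\le0.\end{cases}$$

We use three facts from Sun and Sun [23].

* If $S$ is nonsingular, then $\Pi$ is differentiable at $S$ with derivative $\Pi^0(S)$. Hence for every $S$, the operator $\Pi^0(S)=\lim_{\mu\downarrow0}\Pi'(S-\mu I)$ lies in the B-subdifferential $\partial_B\Pi(S)$.
* The directional derivative is $\Pi'(S;H)=\Pi^0(S)H+\Pi(EHE)$, where $E$ is the orthogonal projector onto $\ker S$.
* The map $\Pi$ is strongly semismooth. In particular, $\Pi(S+H)-\Pi(S)-\Pi^0(S+H)H=O(\|H\|^2)$ as $H\to0$.

The function $\varphi$ is convex, with $\nabla\varphi(y)=Ty-\widehat b+\mathscr G^*\Pi(S(y))$. Put

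$$\mathscr V(y):=T+\mathscr G^*\Pi^0(S(y))\mathscr G,\qquad L:=1+\|T\|_2+\|\mathscr G^*\mathscr G\|_2 .$$

Then $0\preceq\mathscr V(y)\preceq(L-1)I$, and $\nabla\varphi$ is $L$-Lipschitz. The maps $\varphi$, $\nabla\varphi$ and $\mathscr V$ are semialgebraic because $\Pi$ is. For each fixed $y$,

$$\nabla\varphi(y+e)=\nabla\varphi(y)+\mathscr V(y+e)e+O(\|e\|^2)\quad\text{as }e\to0.\tag{7}$$

Given a minimizer $\bar y$, let $\bar S:=S(\bar y)$ and $\bar{\mathscr V}:=\mathscr V(\bar y)$, and let $\bar E$ be the orthogonal projector onto $\ker\bar S$. Define

$$Gh:=\bar E(\mathscr Gh)\bar E,\qquad \psi(h):=\tfrac12\langle h,\bar{\mathscr V}h\rangle+\tfrac12\|\Pi(Gh)\|^2 .$$

The function $\psi$ is convex and positively homogeneous of degree two. Its gradient $\nabla\psi(h)=\bar{\mathscr V}h+\mathscr G^*\Pi(Gh)$ is the directional derivative of $\nabla\varphi$ at $\bar y$. The difference quotients of $\nabla\varphi$ are $L$-Lipschitz in $h$, so they converge uniformly on the unit sphere. Thus $\nabla\psi$ is $L$-Lipschitz, and

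$$\nabla\varphi(\bar y+e)=\nabla\psi(e)+o(\|e\|),\qquad \Delta(\bar y+e)=\psi(e)+o(\|e\|^2).\tag{8}$$

We also recall [19, Theorem 2.1.5] that a convex function $f$ with $L$-Lipschitz gradient satisfies

$$f(u+w)\ge f(u)+\langle\nabla f(u),w\rangle+\tfrac1{2L}\|\nabla f(u+w)-\nabla f(u)\|^2.\tag{9}$$

Throughout, CG means the unpreconditioned conjugate gradient method started at zero. The next lemma collects elementary properties of this method; part (b) is due to Steihaug [22].

**Lemma 1.** *Let $0\prec M\preceq LI$ and $g\neq0$. Let $r_0=0,r_1,\dots$ be the CG iterates for $Mr=-g$, up to termination, and let $v_j:=Mr_j+g$. Then for $k\ge1$:*

*(a) $a_k:=-\langle g,r_k\rangle=\langle r_k,Mr_k\rangle$ is nondecreasing in $k$, and $a_k\ge\|g\|^2/L$;*

*(b) $\|r_k\|\le\|M^{-1}g\|$;*

*(c) $\min_{j<k}\|v_j\|\le\sqrt N\,a_k/\|r_k\|$.*

*Proof.* The iterate $r_k$ minimizes $\frac12\langle r,Mr\rangle+\langle g,r\rangle$ over the $k$th Krylov space. This space has the orthogonal basis $v_0,\dots,v_{k-1}$ and is orthogonal to $v_k$ [20, Chapter 5]. The minimum value is $-a_k/2$, and $a_1=\|g\|^4/\langle g,Mg\rangle$. This gives (a).

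Put $a_0=0$. For $j<k$ we have $\langle r_k,v_j\rangle=\langle v_k-g,r_j\rangle+\langle g,r_k\rangle=a_j-a_k$. Hence

$$\|r_k\|^2=\sum_{j<k}\frac{(a_k-a_j)^2}{\|v_j\|^2}.$$

This is nondecreasing in $k$, and the last iterate is $-M^{-1}g$, which proves (b). Since $k\le N$, the formula also gives (c). ∎

## 3 An under-relaxed semismooth Newton-CG method for the inner subproblems

### 3.1 The generalized Hessian near a degenerate solution

In this subsection $\bar y$ is an arbitrary minimizer of $\varphi$. The first lemma is needed only for global convergence. It is proved by the curve selection method for Łojasiewicz inequalities [16], together with a chain rule along curves (cf. [8]).

**Lemma 2.** *There exist $\theta\in(0,1)$ and $\kappa_1,\ell_0>0$ with the following property. If $\|y-\bar y\|\le1$ and $0<\Delta(y)<\ell_0$, then some $h$ satisfies*

$$\|h\|\le1,\qquad\langle h,\mathscr V(y)h\rangle\le\|\nabla\varphi(y)\|,\qquad\langle\nabla\varphi(y),h\rangle\ge\kappa_1\Delta(y)^\theta.$$

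*Proof.* Let $F(y)$ be the maximum of $\langle\nabla\varphi(y),h\rangle$ subject to the first two inequalities. The function $F$ is semialgebraic. We may assume that $Y_\ell:=\{y:\|y-\bar y\|\le1,\ \Delta(y)=\ell\}$ is nonempty for all small $\ell>0$, since otherwise $\Delta$ vanishes on the ball.

On $Y_\ell$, convexity gives $\|\nabla\varphi\|\ge\ell$. Taking $h$ parallel to the gradient shows that $F\ge\ell\min\{1,\sqrt{\ell/L}\}>0$ there. We can therefore choose a semialgebraic curve $y(\ell)\in Y_\ell$ with $F(y(\ell))\le2\inf_{Y_\ell}F$. Put $g(\ell):=\nabla\varphi(y(\ell))$.

On some interval $(0,\ell_0)$ with $\ell_0\le1$, the map $\mathscr V(y(\ell))$ is continuous, and the bounded coordinates of $y$ and $g$ are convergent Puiseux series [4]. Differentiating these series and decreasing $\ell_0$, we find $K>0$ and $a\in(0,1]$ such that

$$\|y'(\ell)\|\le K\ell^{a-1},\qquad\|g'(\ell)\|\le K\|g(\ell)\|/\ell .$$

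By (7) and the continuity of $\mathscr V(y(\cdot))$, we have $g'(\ell)=\mathscr V(y(\ell))y'(\ell)$. Differentiating $\Delta(y(\ell))=\ell$ gives $\langle g(\ell),y'(\ell)\rangle=1$. Hence $h=\ell^{1-a/2}y'(\ell)/K$ satisfies the first two inequalities at $y(\ell)$, and $F(y(\ell))\ge\ell^{1-a/2}/K$. Take $\theta=1-a/2$ and $\kappa_1=1/(2K)$. ∎

The next lemma says that a direction on which $\mathscr V(\bar y+e)$ is small hardly acts on the positive eigenspaces of $Ge$.

**Lemma 3.** *There is $K>0$ such that, for all small $e$ and all $w\in\Re^N$,*

$$\|\bar{\mathscr V}^{1/2}w\|\le K\nu,\qquad\|\Pi(Ge)\,(Gw)\|\le K\|e\|\nu,$$

*where $\nu:=\langle w,\mathscr V(\bar y+e)w\rangle^{1/2}+\|e\|\|w\|$.*

*Proof.* Write $S=\bar S+\mathscr Ge=P\,\mathrm{Diag}(\lambda)P^T$, $H=\mathscr Gw$ and $\widetilde H=P^THP$. Then

$$\langle w,Tw\rangle+\sum_{i,j}\Omega_{ij}\widetilde H_{ij}^2\le\nu^2.$$

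If $\lambda_i>0$, then $\Omega_{ij}\ge\lambda_i/(\lambda_i+|\lambda_j|)$. Thus for all $i,j$,

$$(\lambda_i)_+^2\widetilde H_{ij}^2\le|\lambda_i|(|\lambda_i|+|\lambda_j|)\,\Omega_{ij}\widetilde H_{ij}^2.\tag{10}$$

Summing over $i,j$ gives $\|\Pi(S)H\|=O(\nu)$. Since $\Pi$ is Lipschitz, also $\|\Pi(\bar S)H\|=O(\nu)$. The weights that define $\Pi^0(\bar S)$ are at most one, and they vanish unless one of the two eigenvalues involved is positive. Therefore $\langle H,\Pi^0(\bar S)H\rangle=O(\|\Pi(\bar S)H\|^2)$, and the first estimate follows.

For the second estimate we may assume $\bar E\ne0$. By Weyl's inequality, $\operatorname{rank}\bar E$ eigenvalues of $S$ are $O(\|e\|)$, and the others are bounded away from zero. Let $E$ be the spectral projector of $S$ for the first group. Then $\|E-\bar E\|=O(\|e\|)$ [3, Section VII.3]. Summing (10) over $i,j$ in this group gives

$$\|\Pi(ESE)\,EHE\|=O(\|e\|\nu).$$

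Since $E\bar SE=(E-\bar E)\bar S(E-\bar E)$, we have $ESE=Ge+O(\|e\|^2)$. Moreover $EHE=Gw+O(\|e\|\|w\|)$. Hence $\Pi(ESE)EHE$ differs from $\Pi(Ge)(Gw)$ by $O(\|e\|^2\|w\|)=O(\|e\|\nu)$. ∎

The following lemma takes the place of positive definiteness in our analysis.

**Lemma 4.** *Let $\{u^t\}$ be a sequence of nonzero vectors, and put $w^t:=u^{t+1}-u^t$. Suppose that for some $K>0$ and some summable sequence $\mu_t\ge0$,*

$$\|u^{t+1}\|\le K\|u^t\|,\qquad\|u^t\|^2\le K\psi(u^t),\tag{11}$$

$$\|\bar{\mathscr V}^{1/2}w^t\|\le\mu_t\|u^t\|,\qquad\|\Pi(Gu^t)(Gw^t)\|\le\mu_t\|u^t\|^2.\tag{12}$$

*Then $\psi(u^t)$ has a finite positive limit, and $\nabla\psi(u^{t+1})-\nabla\psi(u^t)\to0$.*

*Proof.* Let $a_t:=\max\{\|\bar{\mathscr V}^{1/2}u^t\|,\|\Pi(Gu^t)\|_2\}$. Then $a_t^2\le2\psi(u^t)\le(n+1)a_t^2$, so by (11) the ratio $a_t/\|u^t\|$ lies between two positive constants. After enlarging $K\ge1$ and multiplying $\{\mu_t\}$ by a constant, we may assume that $a_{t+1}\le Ka_t$ and that (12) holds with $a_t$ in place of $\|u^t\|$.

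We first show that $\{a_t\}$ is bounded. Put $B:=(3K)^{n+1}$, and choose $t_0$ with $B^2\sum_{t\ge t_0}\mu_t<1$. The hypotheses are invariant under positive scaling of the sequence, so we may assume $a_{t_0}=1$.

Suppose that $\{a_t\}$ is unbounded. For $j=1,\dots,n+1$, let $t_j$ be the first index after $t_0$ with $a_{t_j}\ge(3K)^j$. Then

$$(3K)^j\le a_{t_j}<K(3K)^j.$$

So the numbers $a_{t_j}$ are at least $3$, and any two of them differ by more than $2$. For $t_0\le t<t_{n+1}$ we have $a_t<B$. By (12),

$$\|\bar{\mathscr V}^{1/2}u^{t_j}\|\le1+B\sum_{t\ge t_0}\mu_t<2 .$$

Hence $a_{t_j}$ is an eigenvalue of $Gu^{t_j}$.

Now let $t_0\le t<t_{n+1}$, and let $x\ge1$ be an eigenvalue of $Gu^t$ with unit eigenvector $v$. Then $\Pi(Gu^t)v=xv$. Transposing the product in (12), we get

$$\|(Gu^{t+1})v-xv\|=\|(Gw^t)v\|=x^{-1}\|(Gw^t)\Pi(Gu^t)v\|\le B^2\mu_t .$$

Thus the symmetric matrix $Gu^{t+1}$ has an eigenvalue within $B^2\mu_t$ of $x$. Apply this repeatedly, starting from $x=a_{t_j}$ at time $t_j$. The total displacement is less than $1$, so the condition $x\ge1$ persists. It follows that $Gu^{t_{n+1}}$ has an eigenvalue within distance $1$ of each $a_{t_j}$. This gives $n+1$ distinct eigenvalues of a matrix of order $n$, a contradiction.

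Hence $\psi(u^t)$ is bounded. By (12),

$$|\langle\nabla\psi(u^t),w^t\rangle|\le|\langle\bar{\mathscr V}u^t,w^t\rangle|+|\mathrm{Tr}(\Pi(Gu^t)(Gw^t))|\le\mu_t'\psi(u^t),$$

where $\mu_t':=2(1+\sqrt n)\mu_t$. So (9) gives

$$\psi(u^{t+1})\ge(1-\mu'_t)\psi(u^t)+\tfrac1{2L}\|\nabla\psi(u^{t+1})-\nabla\psi(u^t)\|^2.\tag{13}$$

Discard finitely many terms so that all $\mu_t'<1$. The products $\prod_{i<t}(1-\mu_i')$ have a positive limit, and $\psi(u^t)/\prod_{i<t}(1-\mu'_i)$ is positive, nondecreasing and bounded. This proves the first assertion. The second follows from (13). ∎

### 3.2 The algorithm and its convergence

Write $g^t:=\nabla\varphi(y^t)$, $\mathscr V_t:=\mathscr V(y^t)$ and $\cos_t(r):=-\langle g^t,r\rangle/(\|g^t\|\|r\|)$. Step 1 below is the first step of [15, Algorithm 2].

> **Algorithm 1: An under-relaxed semismooth Newton-CG method**
>
> Choose $y^0\in\Re^N$, $\eta,\tau_1,\tau_2,\omega\in(0,1)$, $\tau\in(0,1]$, $0<c<c'<1/2$ and $\Lambda_0\ge1$. Put $\Lambda=\Lambda_0$ and $\gamma=+\infty$. For $t=0,1,\dots$, while $g^t\ne0$:
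>
> **Step 1.** Put $\varepsilon_t=\min\{\tau_2,\tau_1\|g^t\|\}$. Run CG on $(\mathscr V_t+\varepsilon_tI)r=-g^t$ to obtain an iterate $\tilde r^t$ with
> $$\|(\mathscr V_t+\varepsilon_tI)\tilde r^t+g^t\|\le\min\{\eta,\|g^t\|^{1+\tau}\}.\tag{14}$$
>
> **Step 2.** (a) If $\|g^t\|\le\gamma$ and $\cos_t(\tilde r^t)<1/\Lambda$, double $\Lambda$ and then set $\gamma=\|g^t\|/\Lambda$.
>
> (b) If $\|g^t\|\le\gamma$, put $r^t=\tilde r^t$. Otherwise let $r^t$ be the last nonzero CG iterate $r$ from Step 1 with $\cos_t(r)\ge1/\Lambda_0$.
>
> **Step 3.** Put $\delta_t=-\langle g^t,r^t\rangle$, $\omega_t=\min\{\omega,(t+1)^3\|g^t\|^\tau\}$ and
> $$\Theta_t(\alpha)=\max\Big\{1-\frac{\varphi(y^t)-\varphi(y^t+\alpha r^t)}{\alpha\delta_t},\ \frac{\|\nabla\varphi(y^t+\alpha r^t)\|}{2(1-\alpha)\|g^t\|}\Big\}.$$
> If $\Theta_t(1-\omega_t)\le1-c$, put $\alpha_t=1-\omega_t$. Otherwise find by bisection $\alpha_t\in(0,1-\omega_t)$ with $1-c'\le\Theta_t(\alpha_t)\le1-c$.
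>
> **Step 4.** Put $y^{t+1}=y^t+\alpha_tr^t$.

The algorithm is well defined. The zero vector violates (14), and the first nonzero CG iterate has cosine one. The function $\Theta_t$ extends continuously to $[0,1-\omega_t]$ with $\Theta_t(0)=1/2<1-c'$. The bisection keeps an interval with $\Theta_t<1-c'$ at its left end and $\Theta_t>1-c$ at its right end, so it terminates by uniform continuity.

From now on the sequence $\{y^t\}$ is assumed to be infinite. We claim that for some $c_0>0$,

$$\varphi(y^t)-\varphi(y^{t+1})\ge c\,\alpha_t\delta_t,\qquad\alpha_t\ge c_0\,\delta_t/\|r^t\|^2.\tag{15}$$

The first inequality follows from $\Theta_t(\alpha_t)\le1-c$. For the second, Lemma 1(a) gives $\delta_t\le L\|r^t\|^2$ and $\|g^t\|\le L\|r^t\|$. This settles the case $\alpha_t=1-\omega_t\ge1-\omega$. In the other case, one of the two entries of $\Theta_t(\alpha_t)$ is at least $1-c'$.

* The first entry is at most $L\alpha_t\|r^t\|^2/(2\delta_t)$. If it is at least $1-c'$, then $\alpha_t\ge\delta_t/(L\|r^t\|^2)$.
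* If the second entry is at least $1-c'$, then $\|g^t\|+L\alpha_t\|r^t\|\ge2(1-c')(1-\alpha_t)\|g^t\|$. Hence $3L\alpha_t\|r^t\|\ge(1-2c')\|g^t\|\ge(1-2c')\delta_t/\|r^t\|$.

This proves (15).

**Theorem 1.** *Let $y^{t+1}=y^t+\alpha_tr^t$, where $r^t$ is any nonzero CG iterate for the system in Step 1 and (15) holds. If $\{y^t\}$ has an accumulation point $\bar y$, then $\bar y$ solves (3), $\sum_t\|y^{t+1}-y^t\|<\infty$, and $y^t\to\bar y$.*

*Proof.* Let $M:=\mathscr V_t+\varepsilon_tI$ and $\chi_t:=\delta_t/\|r^t\|$. By Lemma 1(a), $\chi_t^2\ge\varepsilon_t\delta_t\ge\varepsilon_t\|g^t\|^2/L$. By (15), $\varphi(y^t)-\varphi(y^{t+1})\ge cc_0\chi_t^2$. Since $\varphi(y^t)\downarrow\varphi(\bar y)$, we get $g^t\to0$. Thus $\bar y$ is optimal, $\Delta_t:=\Delta(y^t)\downarrow0$, and $\varepsilon_t=\tau_1\|g^t\|$ for large $t$.

Let $t$ be large with $\|y^t-\bar y\|\le1$, and take $h$ from Lemma 2. Then $\langle h,Mh\rangle\le(1+\tau_1^{-1})\varepsilon_t$. By Lemma 1, some CG iterate $r_j$ preceding $r^t$ satisfies $\|v_j\|\le\sqrt N\chi_t$ and $\langle r_j,Mr_j\rangle\le\delta_t$. Hence

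$$\kappa_1\Delta_t^\theta\le\langle g^t,h\rangle=\langle v_j,h\rangle-\langle Mr_j,h\rangle\le\Big(\sqrt N+\sqrt{1+\tau_1^{-1}}\Big)\chi_t .$$

We finish as in [1]. By concavity and (15), there is $\kappa_2>0$ such that

$$\Delta_t^{1-\theta}-\Delta_{t+1}^{1-\theta}\ge(1-\theta)\Delta_t^{-\theta}c\chi_t\|y^{t+1}-y^t\|\ge\kappa_2\|y^{t+1}-y^t\|.$$

Choose a large $t_0$ with $\|y^{t_0}-\bar y\|+\Delta_{t_0}^{1-\theta}/\kappa_2<1$. By induction, all later iterates stay within distance one of $\bar y$, and their path has length at most $\Delta_{t_0}^{1-\theta}/\kappa_2$. ∎

Armijo backtracking from the unit step also satisfies (15). So Theorem 1 applies to the algorithm of [15] as well, when its CG solves start at zero.

We now turn to the rate. Assume that $y^t\to\bar y$, and write $e^t:=y^t-\bar y$. By (7), $g^t=\mathscr V_te^t+O(\|e^t\|^2)$. Since $\|(\mathscr V_t+\varepsilon_tI)^{-1}\mathscr V_t\|_2\le1$, Lemma 1(b) yields

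$$\|\tilde r^t\|\le\|e^t\|+O(\|e^t\|^2/\|g^t\|).\tag{16}$$

If (5) holds, then the convexity inequality $\Delta_t\le\|g^t\|\,\mathrm{dist}(y^t,\operatorname{argmin}\varphi)$ gives, for large $t$,

$$\sqrt{\kappa\Delta_t}\le\|g^t\|,\qquad\kappa\,\mathrm{dist}(y^t,\operatorname{argmin}\varphi)\le\|g^t\|.\tag{17}$$

This bounds the distance to the solution set, which may be much smaller than $\|e^t\|$. Step 2 closes this gap.

**Proposition 1.** *Suppose that the iterates of Algorithm 1 converge to $\bar y$ and that (5) holds. Then $r^t=\tilde r^t$ for all large $t$, and $\|e^t\|=O(\|g^t\|)$.*

*Proof.* By (15) and (17), for large $t$,

$$\|y^{t+1}-y^t\|\le\frac{\Delta_t-\Delta_{t+1}}{c\|g^t\|\cos_t(r^t)}\le\frac{2\big(\sqrt{\Delta_t}-\sqrt{\Delta_{t+1}}\big)}{c\sqrt\kappa\,\cos_t(r^t)}.\tag{18}$$

Suppose that the update in Step 2(a) occurs at infinitely many indices $t_1<t_2<\cdots$. The $j$th update produces $\Lambda_j=2^j\Lambda_0$ and $\gamma_j=\|g^{t_j}\|/\Lambda_j$. Hence

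$$\|g^{t_{j+1}}\|\le\gamma_j\le\|g^{t_j}\|/2.$$

Let $s_j\in(t_j,t_{j+1}]$ be the first index after $t_j$ with $\|g^{s_j}\|\le\gamma_j$. Then $\cos_t(r^t)\ge1/\Lambda_0$ for $t_j\le t<s_j$, and $\cos_t(r^t)\ge1/\Lambda_j$ for $s_j\le t<t_{j+1}$. For large $j$, (17) and (18) give

$$\sum_{t=t_j}^{t_{j+1}-1}\|y^{t+1}-y^t\|\le\frac2{c\kappa}\big(\Lambda_0\|g^{t_j}\|+\Lambda_j\|g^{s_j}\|\big)\le\frac{2(\Lambda_0+1)}{c\kappa}\|g^{t_j}\| .$$

Summing a geometric series, we get $\|e^{t_j}\|=O(\|g^{t_j}\|)$. By (16), $\|\tilde r^{t_j}\|=O(\|g^{t_j}\|)$. Lemma 1(a) now shows that $\cos_{t_j}(\tilde r^{t_j})\ge\|g^{t_j}\|/(L\|\tilde r^{t_j}\|)$ is bounded away from zero. This contradicts $\cos_{t_j}(\tilde r^{t_j})<1/\Lambda_{j-1}\to0$.

Thus $\Lambda$ and $\gamma>0$ are eventually constant. Since $g^t\to0$, eventually $r^t=\tilde r^t$ and $\cos_t(r^t)\ge1/\Lambda$. Summing (18) gives $\|e^t\|=O(\sqrt{\Delta_t})=O(\|g^t\|)$. ∎

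**Theorem 2.** *Let $\bar y$ be an accumulation point of an infinite sequence $\{y^t\}$ generated by Algorithm 1, and suppose that quadratic growth (5) holds at $\bar y$. Then $y^t\to\bar y$, and the following hold.*

*(a) For all large $t$, $r^t=\tilde r^t$ and $\alpha_t=1-(t+1)^3\|g^t\|^\tau$.*

*(b) We have $\|g^{t+1}\|=(1+o(1))\,t^3\|g^t\|^{1+\tau}$ and*

$$\|y^{t+1}-\bar y\|=O(t^3\|y^t-\bar y\|^{1+\tau}).$$

*(c) There is $\kappa_0>0$ such that $\|y^t-\bar y\|\le\exp(-\kappa_0(1+\tau)^t)$ for all large $t$. Consequently (6) holds, and $\|y^{t+1}-\bar y\|=O(\|y^t-\bar y\|^{1+\tau'})$ for every $\tau'\in(0,\tau)$.*

*If in addition $\bar y$ is the only solution, the same conclusions hold with Step 2 replaced by $r^t=\tilde r^t$.*

*Proof.* Convergence follows from Theorem 1. For large $t$ we have $r^t=\tilde r^t$ and $\|e^t\|=O(\|g^t\|)$. For Algorithm 1 this is Proposition 1. For the variant without Step 2, it follows from (17) and uniqueness.

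By (9) and the Lipschitz property, $\|g^t\|^2/(2L)\le\Delta_t\le L\|e^t\|^2/2$. Therefore

$$\|e^t\|\asymp\|g^t\|\asymp\sqrt{\Delta_t},\tag{19}$$

where $\asymp$ means that the ratio lies between two positive constants. All estimates below are for large $t$.

*Linear convergence.* By (16) and (19), $\|r^t\|=O(\|g^t\|)$. Since $\delta_t\ge\|g^t\|^2/L$, (15) shows that $\alpha_t$ is bounded away from zero. By (15) and (19), $\Delta_t$ then decreases geometrically. So $\|e^t\|$ and $\|g^t\|$ tend to zero at least geometrically, and $\omega_t=(t+1)^3\|g^t\|^\tau$.

*Rescaling.* Let $z^t:=e^t+r^t$. By (7) and (14),

$$\mathscr V_tz^t=(\mathscr V_te^t-g^t)+\big((\mathscr V_t+\varepsilon_tI)r^t+g^t\big)-\varepsilon_tr^t=O(\|e^t\|^{1+\tau}).\tag{20}$$

Define

$$\beta_t:=1-\alpha_t\ge\omega_t>0,\qquad\pi_t:=\prod_{i<t}\beta_i,\qquad u^t:=e^t/\pi_t.$$

Since $e^{t+1}=\beta_te^t+\alpha_tz^t$, we have

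$$w^t:=u^{t+1}-u^t=\frac{\alpha_tz^t}{\beta_t\pi_t}.$$

We verify the hypotheses of Lemma 4. The line search ensures that $\|g^{t+1}\|\le2\beta_t\|g^t\|$. With (19), this gives $\|u^{t+1}\|=O(\|u^t\|)$, and hence $\|w^t\|=O(\|u^t\|)$. By (8), (19) and homogeneity, $\psi(u^t)\asymp\|u^t\|^2$. So (11) holds.

Next, by (19) and (20),

$$\|\mathscr V_tw^t\|=O\Big(\frac{\|e^t\|^{\tau}}{\omega_t}\|u^t\|\Big)=O(t^{-3}\|u^t\|).$$

Since $\|e^t\|$ tends to zero geometrically, it follows that

$$\langle w^t,\mathscr V_tw^t\rangle^{1/2}+\|e^t\|\|w^t\|=O(t^{-3/2}\|u^t\|).$$

Apply Lemma 3 with $e=e^t$ and $w=w^t$, and divide its second estimate by $\pi_t$. This gives (12) with $\mu_t=O(t^{-3/2})$, which is summable.

By Lemma 4, $\psi(u^t)$ has a finite positive limit, so $\|u^t\|\asymp1$. By (8) and (19),

$$\Delta_t/\pi_t^2=\psi(u^t)+o(1),\qquad g^t/\pi_t=\nabla\psi(u^t)+o(1),\qquad\|g^t\|/\pi_t\asymp1 .$$

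The two conclusions of Lemma 4 therefore give

$$\Delta_{t+1}=(1+o(1))\beta_t^2\Delta_t,\qquad\|g^{t+1}\|=(1+o(1))\beta_t\|g^t\|.\tag{21}$$

*Acceptance of the trial step.* By (8) and Euler's identity for $\psi$, we have $\langle g^t,e^t\rangle=2\Delta_t+o(\|e^t\|^2)$. By (7), (20) and $\|z^t\|=O(\|e^t\|)$,

$$\langle g^t,z^t\rangle=\langle e^t,\mathscr V_tz^t\rangle+O(\|e^t\|^3)=o(\|e^t\|^2).$$

Hence $\delta_t=\langle g^t,e^t-z^t\rangle=(2+o(1))\Delta_t$. As $\alpha_t$ is bounded away from zero, (21) shows that the first entry of $\Theta_t(\alpha_t)$ equals

$$1-\frac{1-\beta_t^2}{2\alpha_t}+o(1)=\frac{\alpha_t}2+o(1).$$

The second entry equals $1/2+o(1)$. So $\Theta_t(\alpha_t)\to1/2<1-c'$, and for large $t$ the step $\alpha_t$ cannot have come from the bisection. This proves (a). Now $\beta_t=\omega_t$, and (b) follows from (19) and (21).

*The R-order.* Put $x_t:=-\log\|g^t\|$. By (b), $x_{t+1}\ge(1+\tau)x_t-4\log t$. Thus for large $t_0$ and all $t\ge t_0$,

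$$(1+\tau)^{t_0-t}x_t\ge x_{t_0}-4\sum_{i\ge0}(1+\tau)^{-i-1}\log(t_0+i).$$

The sum is $O(\log t_0)$, while $x_{t_0}$ grows at least linearly in $t_0$. So the right side is positive for some large $t_0$. Together with (19), this proves (c). ∎

By part (a), each late iteration evaluates $\varphi$ and $\nabla\varphi$ only at $y^{t+1}$. The spectral decomposition used for this also defines $\mathscr V_{t+1}$. The iteration thus consists of one CG solve and one decomposition, as in [15].

## 4 Nuclear norm regularized and semidefinite matrix least squares problems

Fix a proximal centre $X^k$ and a parameter $\sigma>0$. For $y=(\zeta;\xi)\in\Re^{m+s}$, let

$$W(y):=X^k-\sigma(C-\mathscr A^*\zeta-\mathscr B^*\xi),\qquad T:=\mathrm{Diag}(I_m,0),\qquad\widehat b:=(b;d).$$

For problem (1), the inner objective in [15, (37)] is

$$\tfrac12\langle y,Ty\rangle-\langle\widehat b,y\rangle+\tfrac1{2\sigma}\|D_{\rho\sigma}(W(y))\|^2,$$

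where $D_{\rho\sigma}$ replaces each singular value $\sigma_i$ by $(\sigma_i-\rho\sigma)_+$. This is (3) with $n=p+q$ and

$$S(y)=\frac1{\sqrt\sigma}\left(\begin{bmatrix}0&W(y)\\W(y)^T&0\end{bmatrix}-\rho\sigma I\right),$$

because the block matrix has the eigenvalues $\pm\sigma_i$ and $|p-q|$ further zeros. Its spectral decomposition is obtained from one SVD of $W(y)$. Our $\mathscr V(y)$ equals the Newton matrix $\mathscr V_y^0$ of [15, (43)], since both are the limit of the Hessians at $y$ as the threshold decreases to $\rho\sigma$.

For problem (2), the inner objective is (3) with $S(y)=W(y)/\sqrt\sigma$. Here $\mathscr V(y)$ is one of the Newton matrices allowed in [15, (59)].

The *Slater condition* means that $\mathscr B$ is onto and $\mathscr B(X_0)=d$ for some $X_0$, with $X_0\succ0$ in the case of (2). Under this condition $\varphi$ has bounded level sets. Indeed, a recession direction $h=(\zeta;\xi)$ of $\varphi$ satisfies $\zeta=0$, $\mathscr Gh\preceq0$ and $\langle d,\xi\rangle\ge0$. For (1), the matrix $\mathscr Gh$ has trace zero. For (2), we have $\langle X_0,\mathscr Gh\rangle\ge0$. In both cases $\mathscr Gh=0$, so $\mathscr B^*\xi=0$ and $h=0$.

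The next proposition shows how weak (5) is. It combines known ideas. Results of the type in (b) go back to [25, 7], and (c) is an application of [11].

**Proposition 2.** *(a) If $\mathscr V(\bar y)\succ0$ at a solution $\bar y$ of (3), then $\bar y$ is the only solution and (5) holds.*

*(b) If $S(\hat y)$ is nonsingular at some solution $\hat y$ of (3), then (5) holds at every solution.*

*(c) Fix all data of the inner subproblem of (1) or (2) except $C$, and assume the Slater condition. Then the hypothesis of (b) holds for Lebesgue almost every $C$.*

*Proof.* Part (a) follows from (8) and convexity.

(b) Put $\hat X=\Pi(S(\hat y))$, $X=\Pi(S(y))$ and $Z=X-S(y)\succeq0$. Since $\nabla\varphi(\hat y)=0$ and $\hat XS(\hat y)=\hat X^2$,

$$\Delta(y)=\tfrac12\langle y-\hat y,T(y-\hat y)\rangle+\tfrac12\|X-\hat X\|^2+\langle\hat X,Z\rangle,$$

$$\hat X\mathscr G(y-\hat y)=\hat X(X-\hat X)-\hat XZ.$$

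Let $y$ range over a bounded set. Since $\|\hat XZ\|^2\le\|\hat X\|_2\|Z\|_2\langle\hat X,Z\rangle$, both $T(y-\hat y)$ and $\hat X\mathscr G(y-\hat y)$ are $O(\sqrt{\Delta(y)})$. Hence the projection $y'$ of $y$ onto the affine space

$$\mathscr L:=\hat y+\{h:Th=0,\ \hat X\mathscr Gh=0\}$$

satisfies $\|y-y'\|=O(\sqrt{\Delta(y)})$.

For $v\in\mathscr L$, the matrix $Y(v):=S(v)-\hat X$ has its range in $\ker\hat X$. So $\Pi(S(v))=\hat X+\Pi(Y(v))$, and $\nabla\varphi(v)=0$ whenever $Y(v)\preceq0$. Moreover,

$$x:=\|\Pi(Y(y'))\|_2\le\|X-\hat X\|+\|\mathscr G(y-y')\|=O(\sqrt{\Delta(y)}).$$

By nonsingularity, $Y(\hat y)\preceq-\mu I$ on $\ker\hat X$ for some $\mu>0$. Thus $v=(\mu y'+x\hat y)/(\mu+x)$ satisfies $Y(v)\preceq0$ and is a solution. It lies within $O(\sqrt{\Delta(y)})$ of $y$, which proves (5).

(c) Let $R=\rho\|\cdot\|_*$ for (1), and let $R$ be the indicator function of the positive semidefinite cone for (2). Define

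$$f(X):=\tfrac12\|\mathscr A(X)-b\|^2+\tfrac1{2\sigma}\|X-X^k\|^2+R(X)$$

if $\mathscr B(X)=d$, and $f(X):=+\infty$ otherwise. Drusvyatskiy and Lewis [11] proved that for a proper convex function $f$ and almost every $C$, any minimizer $\overline X$ of $f+\langle C,\cdot\rangle$ satisfies $-C\in\operatorname{ri}\partial f(\overline X)$. Here the minimizer exists by strong convexity.

By the Slater condition, the sum rules for subdifferentials and relative interiors apply [21, Theorem 23.8 and Corollary 6.6.2]. They provide $\xi$ such that $\hat y=(b-\mathscr A(\overline X);\xi)$ satisfies

$$W(\hat y)-\overline X\in\sigma\operatorname{ri}\partial R(\overline X).$$

Thus $\overline X=D_{\rho\sigma}(W(\hat y))$ for (1) and $\overline X=\Pi(W(\hat y))$ for (2). In both cases $\nabla\varphi(\hat y)=0$.

For (1), the inclusion says that $\operatorname{rank}\overline X$ singular values of $W(\hat y)$ exceed $\rho\sigma$ and that the others are less than $\rho\sigma$. For (2), it says that $W(\hat y)$ equals $\overline X$ on the range of $\overline X$ and is negative definite on its kernel. In both cases $S(\hat y)$ is nonsingular. ∎

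By part (a) and [15, Proposition 3], Theorem 2 covers every subproblem covered by [15, Theorem 2]. Theorem 2, Proposition 2 and the boundedness of the level sets also give the following result.

**Corollary 1.** *Fix all data of the inner subproblem of (1) or (2) except $C$, and assume the Slater condition. For almost every $C$ and every starting point, Algorithm 1 either stops at a solution or converges to a solution with the rates of Theorem 2.*

The limit in Corollary 1 need not be the point $\hat y$ of Proposition 2, and $S(\bar y)$ may be singular. Nondegeneracy, unlike (5), is not generic in $C$. For example, take $d=0$ and $s\ge1$ in (1). Whenever $\|X^k/\sigma+\mathscr A^*b-C\|_2<\rho$, the primal solution of the subproblem is $\overline X=0$, and the nondegeneracy condition [15, (44)] fails there.

## 5 Examples

Both examples are inner subproblems of (2) that satisfy the Slater condition with $X_0=I$.

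### 5.1 Example 1: The unit step can fail under quadratic growth

Consider the algorithm of [15] with exact linear solves. It takes $\alpha_t=1$ whenever $\varphi(y^t+r^t)\le\varphi(y^t)-c\delta_t$. Given $c\in(0,1/2)$, choose $a\in(0,1/2)$ with $(1-2a)^2<2(1-2c)$, and let

$$H=\begin{bmatrix}5&1&1\\1&1&-a\\1&-a&1\end{bmatrix}\succ0 .$$

Let $\mu=1/(H^{-1})_{11}$, and let $JJ^T=\mu H^{-1}$ be the Cholesky factorization. Put $x=Jy$, so that $x_1=y_1$. Take

$$T=\mathrm{Diag}(1,0,0),\qquad\widehat b=0,\qquad S(y)=\mathrm{Diag}(x_2,x_3,-x_2-x_3).$$

Then $\varphi$ is positively homogeneous of degree two and positive away from $0$. So $\bar y=0$ is the only solution, and (5) holds.

If $x_2+x_3>0$, the unit step $y\mapsto y^+$ satisfies $\|y^+\|\le\|y\|$ and

$$\mathrm{Diag}(1,\mathbf 1_{x_2>0},\mathbf 1_{x_3>0})\,x^+=\epsilon H(x-x^+),\qquad\epsilon:=\varepsilon_t/\mu.\tag{22}$$

Let $x=\lambda v$, where $\lambda\downarrow0$ and $v$ lies in a small compact neighbourhood $U$ of $v^*=(1,-a,1)$. By (22), uniformly on $U$,

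$$x^+/\lambda\to(0,(Hv)_2,0),\qquad x_3^+/(\epsilon\lambda)\to(Hv)_3+a(Hv)_2.$$

Since $(Hv^*)_2=1-2a$ and $(Hv^*)_3=2+a^2$, both $x_2^+$ and $x_3^+$ are positive, and $\|x^+\|\asymp\|x\|$. At $v^*$, the quantities $\varphi(y)$, $\varphi(y^+)$ and $\delta_t$, divided by $\lambda^2$, tend to $1$, $(1-2a)^2/2$ and $2$. So the unit step is accepted if $U$ and $\lambda$ are small.

At the next step, the diagonal matrix in (22) is the identity. The unit step is again accepted, and it gives a point of norm $O(\lambda^2)$ whose direction tends to that of $H(0,1,0)^T=(1,1,-a)^T$. This is $v^*$ with its last two coordinates exchanged, and $H$ is invariant under that exchange.

The pattern therefore repeats forever if the initial $\lambda$ is small. The ratios $\|y^{2j+1}\|/\|y^{2j}\|$ stay bounded away from zero, so the convergence is not Q-superlinear. On this problem, Theorem 2 restores Q-superlinear convergence by changing only the step length.

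### 5.2 Example 2: Quadratic growth cannot be dropped

Let $N=1$, $T=0$, $\widehat b=0$ and

$$S(y)=\begin{bmatrix}0&y\\y&-2\end{bmatrix}.$$

Then $\varphi(y)=\frac12(\sqrt{1+y^2}-1)^2=y^4/8+O(y^6)$. The regularized Newton direction is $-(1/3+o(1))y$ as $y\to0$. Hence any sequence that converges to $0$ along these directions, with step lengths in $(0,1]$, satisfies $\liminf_t|y^{t+1}|/|y^t|\ge2/3$.

## 6 Conclusion

For the inner subproblems of (1) and (2), constraint nondegeneracy can be replaced by quadratic growth without changing the Newton system. With a slightly shortened step, and an angle safeguard when the solution is not unique, the order $1+\tau$ is retained up to a doubly logarithmic factor. The results are asymptotic and concern one subproblem in exact arithmetic; no numerical experiments were carried out. We do not know whether the factor $t^3$ can be removed when $\tau=1$, or whether the safeguard is necessary for nonisolated solutions.
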